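\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{How Many Computational Graphs Does a MIMO Graph Convolution Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized multi-input multi-output graph convolution (LMGC) sends linear messages along $K$ weighted copies of a graph. For a countable feature set and almost all edge weights, Roth and Liebig showed that one copy gives injectivity and that two copies give pairwise linearly independent representations. We extend this guarantee from pairs to any number $r$ of nodes, from countable to continuous features, and from free edge weights to weights computed by a finite network. For countable features, we find the exact rank of every family of representations and show that independence of order $r$ requires exactly $r$ computational graphs. For continuous features in $\R^d$ and degrees up to $\Delta$, we prove that $\Theta(r(d+\Delta))$ computational graphs are necessary and sufficient, and we obtain the leading constant in two regimes. In particular, the number needed for injectivity lies between $d+\Delta$ and $3d+2\Delta+1$.
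\end{abstract}

\section{Introduction}

Many graph neural networks aggregate linearly transformed features with scalar edge weights. When all channels share one set of weights, the node representations tend to collapse to low rank~\cite{rl23}. Roth and Liebig~\cite{rl25} observed that the spectral convolution of a multi-channel signal on $n$ nodes uses $n$ sets of weights, which they call computational graphs. Their localized MIMO graph convolution (LMGC) keeps $K$ sparse computational graphs. Their main guarantee is that, for almost every (a.e.) choice of weights, an LMGC is injective on multisets when $K\ge1$ and gives linearly independent representations to pairs of nodes when $K\ge2$.

This guarantee leaves three questions open. First, it concerns only pairs, so it is compatible with all representations lying in one plane, however large $K$ is. Second, it assumes a countable feature set, and the exceptional weights depend on that set. It does not provide one layer that works for all real features. Third, it treats the edge weights as free variables. The weights that a finite network can produce form a null set once there are more feature pairs than parameters, so the guarantee does not transfer to such networks.

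We answer all three questions. We call an LMGC $r$-independent if any $r$ representations satisfy only those linear relations that summation forces. The earlier guarantee corresponds to $r=2$. Table~\ref{tab:overview} gives an overview, and our contributions are the following:

\begin{itemize}
\item For countable features, we give the exact rank of any family of representations. A coefficient network with one hidden unit attains it. As consequences, $r$-independence holds exactly from $K=r$ on, and the number of independent representations grows like $K^L$ over $L$ layers (Section~\ref{sec:countable}).
\item For continuous features in $\R^d$ and degrees up to $\Delta$, we prove that $r(d+\Delta+1)+d-1$ computational graphs give $r$-independence on all inputs at once (Section~\ref{sec:continuous}).
\item We prove lower bounds of the same order for all continuous edge weight functions. For large $r$, they match the leading constant when $\Delta\gg d$, and when $d\gg\Delta$ is a power of two (Section~\ref{sec:continuous}).
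\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Features & Property & Roth and Liebig~\cite{rl25} & This work\\
\midrule
Countable & $r$-independence & pairs, for $K\ge2$ & least $K$ is $r$\\
Countable & output rank & at least $2$ & exact formula\\
Continuous & injectivity & not covered & least $K$ is in $[d+\Delta,\ 3d+2\Delta+1]$\\
Continuous & $r$-independence & not covered & least $K$ is $\Theta(r(d+\Delta))$\\
\bottomrule
\end{tabular}
\caption{Guarantees for an LMGC with $K$ computational graphs and sufficiently many output channels.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\ms{\cdot}$ for multisets. A signal on a graph with $n$ nodes is a matrix $X\in\R^{n\times d}$, and $c$ is the number of output channels.

\subsection{MIMO Graph Convolutions}

By~\cite[Theorem 1]{rl25}, the MIMO graph convolution (MIMO-GC) with a filter $\Theta$ is
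\begin{equation}\label{eq:mimo}
\Theta*X=\sum_{k=1}^n A^{(k)}XW^{(k)},
\end{equation}
where $A^{(k)}$ projects onto the $k$-th Laplacian eigenvector and $W^{(k)}\in\R^{d\times c}$. An LMGC computes $\sum_{k=1}^K\tilde A^{(k)}XW^{(k)}$ with matrices $\tilde A^{(k)}$ supported on the edges. As in~\cite[Propositions 3 and 4]{rl25}, the weight of an edge is a function $\alpha_k$ of the features at its two ends.

Let $\cX\subseteq\R^d\setminus\{0\}$ be the feature set. Zero must be excluded because it sends the zero message in every LMGC. Appending a constant channel achieves this. A \emph{neighborhood} $s=(x,\cN)$ consists of a center $x\in\cX$ and a finite non-empty multiset $\cN$ over $\cX$. Its representation is
\begin{equation}\label{eq:lmgc}
f(s)=\sum_{k=1}^K (W^{(k)})^\top g_k(s)=W^\top g(s),
\qquad
g_k(s)=\sum_{y\in\cN}\alpha_k(x,y)\,y,
\end{equation}
where $g(s)\in\R^{Kd}$ and $W\in\R^{Kd\times c}$ stack the $K$ blocks. For countable $\cX$, a statement holds for \emph{a.e.\ LMGC} if it holds almost surely when the values $\alpha_k(x,y)$ and the entries of $W$ are drawn independently from distributions with densities.

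We also study a class with finitely many parameters. It has the two-layer form of GATv2~\cite{brody} and the outer $\tanh$ used in~\cite{rl25}.

\begin{definition}[Neural LMGC]
Fix a real-analytic, non-polynomial $\sigma\colon\R\to\R$, such as softplus or $\tanh$. A neural LMGC of width $h$ has the coefficients
\[
\alpha_k(e)=\tanh\big(v_k^\top\Phi(e)\big),\qquad \Phi(e)=\sigma(Be+\beta),\qquad e=(x,y)\in\R^{2d},
\]
where $B\in\R^{h\times2d}$ and $\beta,v_1,\dots,v_K\in\R^h$. Here, a.e.\ refers to Lebesgue measure on $(B,\beta,v_1,\dots,v_K,W)$.
\end{definition}

\subsection{Higher-Order Independence}

The \emph{count function} $m_s\colon\cX^2\to\mathbb N$ of $s=(x,\cN)$ maps $(x,y)$ to the multiplicity of $y$ in $\cN$ and vanishes on pairs with any other first entry. It determines $s$. Since $f(s)$ is linear in $m_s$, every relation among count functions also holds among the representations. For example, with a common center, the representation of $\ms{y,y'}$ is the sum of those of $\ms{y}$ and $\ms{y'}$. The best possible guarantee is that no other relations occur.

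\begin{definition}[$r$-Independence]
An LMGC is $r$-independent on a class $\cS$ of neighborhoods if, for all $s_1,\dots,s_r\in\cS$ and $\lambda\in\R^r$,
\[
\sum_{i=1}^r\lambda_if(s_i)=0\quad\Longrightarrow\quad\sum_{i=1}^r\lambda_im_{s_i}=0 .
\]
\end{definition}

A $2$-independent LMGC is injective. It also maps two neighborhoods to linearly independent vectors unless they have the same center and proportional multiplicities. Thus, $2$-independence contains the conclusions of~\cite[Propositions 3 and 4]{rl25}.

\section{LMGCs on Countable Feature Sets}\label{sec:countable}

Let $S=(s_1,\dots,s_n)$ be a family of neighborhoods $s_i=(x_i,\cN_i)$, taken from one graph or from several. Let $F(S)\in\R^{n\times c}$ have the rows $f(s_i)^\top$. Let $E$ be the finite set of pairs on which some $m_{s_i}$ is non-zero, and define the count matrix $M\in\mathbb N^{n\times E}$ by $M_{i,e}=m_{s_i}(e)$. For a subspace $\cU\subseteq\R^d$, we obtain $M_\cU$ by deleting all columns $(x,y)$ with $y\in\cU$. We set
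\begin{equation}\label{eq:rho}
\rho_K(S)=\min_{\cU}\big(K\dim\cU+\rank M_\cU\big).
\end{equation}
The messages with features in $\cU$ span at most $K\dim\cU$ dimensions, and the remaining messages are limited by their counts. Apart from the output width, this is the only obstruction:

\begin{theorem}[Exact Rank]\label{thm:rank}
Let $\cX$ be countable and $K,c\ge1$. Every LMGC satisfies
\[
\rank F(S)\le\min\{c,\rho_K(S)\}.
\]
For a.e.\ LMGC, and for a.e.\ neural LMGC of any width $h\ge1$, equality holds for all finite families $S$ simultaneously, and $f$ is injective.
\end{theorem}

All proofs are in Appendix~\ref{app}. With $h=1$, the coefficient network has $2d+1+K$ parameters, and no other choice of coefficient functions gives a higher rank on any input. The theorem settles the number of computational graphs for countable features:

\begin{corollary}[Threshold for Countable Features]\label{cor:threshold}
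Let $\cX$ be countable. If $\min\{K,c\}\ge r$, then a.e.\ LMGC and a.e.\ neural LMGC is $r$-independent on all neighborhoods over $\cX$. If $\min\{K,c\}<r\le|\cX|$, then no LMGC is.
\end{corollary}

The formula also explains the role of the second computational graph in~\cite{rl25}.

\begin{example}[One Computational Graph]
Let $K=1$ and $c\ge2$, and let $S$ be a pair with $\rank M=2$. By \eqref{eq:rho}, $\rho_1(S)<2$ exactly when some line $\cU$ contains all neighbor features of both nodes. Only such pairs need a second computational graph.
\end{example}

If the centers are pairwise distinct, the rows of $M$ have disjoint supports. Then $\rank M_\cU$ is the number of $i$ with $\cN_i\not\subseteq\cU$, and we obtain a condition of Hall--Rado type~\cite{rado}:
\begin{equation}\label{eq:hall}
\rho_K(S)=n\quad\Longleftrightarrow\quad |T|\le K\dim\spn\bigcup_{i\in T}\cN_i\ \text{ for all }T\subseteq[n].
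\end{equation}

\paragraph{Localizing the MIMO-GC}
For a generic signal, the $n$ dense computational graphs in \eqref{eq:mimo} can produce any output~\cite[Proposition 1]{rl25}. By \eqref{eq:hall}, this property survives localization and needs fewer terms.

\begin{corollary}[Universality]\label{cor:universal}
Consider a graph with a self-loop at each of its $n$ nodes. Let the rows of $X$ be distinct, and let any $\min\{n,d\}$ of them be linearly independent. If $K\ge n/d$, then for a.e.\ choice of free or neural coefficients, every $Y\in\R^{n\times c}$, and thus every $\Theta*X$, equals $\sum_{k=1}^K\tilde A^{(k)}XW^{(k)}$ for some $W$. If $K<n/d$, no LMGC has an output of rank $n$.
\end{corollary}

As in~\cite[Proposition 1]{rl25}, the matrix $W$ depends on $X$. For $K=\lceil n/d\rceil$, it has fewer than $(n+d)c$ entries, compared with $ndc$ for the MIMO-GC.

\paragraph{Multiple Layers}
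Condition \eqref{eq:hall} can be iterated. We place no activation between the layers, so any gain in rank is due to the computational graphs.

\begin{corollary}[Exponential Growth with Depth]\label{cor:depth}
Let $\cX$ be countable. Compose $L$ neural LMGCs, each with $K$ computational graphs, $c$ output channels, and its own parameters. For a.e.\ choice of these parameters, the following holds for all $0\le t\le L$ and all finite graphs with features in $\cX$ and a self-loop at each node. Any $r\le\min\{c,K^{L-t}\}$ nodes with pairwise distinct Weisfeiler--Leman colors after $t$ rounds have linearly independent outputs.
\end{corollary}

One layer multiplies the rank by at most $K$. For $t=0$ and inputs of rank one, the bound $\min\{c,K^L\}$ is therefore optimal. In particular, with $K=2$ and $c\ge n$, any $n$ nodes with distinct features become linearly independent after $\lceil\log_2n\rceil$ layers.

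\section{LMGCs on Continuous Features}\label{sec:continuous}

We now ask for one layer that works for all real features. Let $\cS_{d,\Delta}$ be the class of all neighborhoods over $\R^d\setminus\{0\}$ with at most $\Delta$ neighbors.

General results on multiset embeddings leave a wide gap, even for injectivity. A continuous injective embedding needs at least $d\Delta$ coordinates~\cite{joshi}. Applied to $g(s)\in\R^{Kd}$, this only gives $K\ge\Delta$. In the other direction, the finite witness theorem~\cite{amir} counts each computational graph as one equation and leads to $K$ of order $d\Delta$. We show that the correct order is $d+\Delta$.

\begin{theorem}[Sufficiency]\label{thm:upper}
Let $r,d,\Delta\ge1$ and
\[
K\ge r(d+\Delta+1)+d-1,\qquad c\ge r(d\Delta+d+1),\qquad h\ge(r\Delta+1)(2d+1)+1 .
\]
Then a.e.\ neural LMGC of width $h$ is $r$-independent on $\cS_{d,\Delta}$.
\end{theorem}

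The proof sorts the possible linear relations by the dimension $q$ spanned by the neighbor features that do not cancel. These relations form a family of dimension less than $r(d+1)+q(r\Delta+d-q)$, and each computational graph imposes $q$ independent equations on them. The most demanding case is $q=1$. Collinear neighbors also give our lower bounds on $K$, which hold for every output width and every size of the coefficient network.

\begin{theorem}[Necessity]\label{thm:lower}
Consider an LMGC with continuous coefficient functions on $(\R^d\setminus\{0\})^2$.
\begin{enumerate}
\item[(a)] If it is injective on $\cS_{d,\Delta}$, then $K\ge d+\Delta$. For $\Delta\ge3$, injectivity for a single fixed center already requires $K\ge\max\{d,\Delta\}$.
\end{enumerate}
If it is $r$-independent on $\cS_{d,\Delta}$ with $r\ge2$, then
\begin{enumerate}
\item[(b)] $K\ge\lfloor r/2\rfloor(d+\Delta+1)$ and $c\ge\lfloor r/2\rfloor(d\Delta+d+1)$;
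\item[(c)] $K>(r-3)\Delta$;
\item[(d)] $K\ge d(r-\nu(r))+\nu(r)$ if $d$ is a power of two, where $\nu(r)$ is the number of ones in the binary expansion of $r$.
\end{enumerate}
\end{theorem}

Thus, Theorem~\ref{thm:upper} is optimal up to constant factors in $K$ and $c$ simultaneously. Let $K^*(r,d,\Delta)$ be the least $K$ for which some LMGC with continuous coefficients is $r$-independent on $\cS_{d,\Delta}$.

\begin{corollary}[Threshold for Continuous Features]\label{cor:continuous}
For all $r\ge2$ and $d,\Delta\ge1$,
\[
\tfrac13\,r(d+\Delta)\le K^*(r,d,\Delta)\le2\,r(d+\Delta).
\]
Moreover, $K^*=(1+o(1))\,r(d+\Delta)$ if $r\to\infty$ and either $\Delta/d\to\infty$, or $d/\Delta\to\infty$ with $d$ a power of two. The least $K$ that allows injectivity lies between $d+\Delta$ and $3d+2\Delta+1$.
\end{corollary}

Countability is therefore essential for the injectivity of a single computational graph in~\cite{rl25}. Removing this assumption multiplies the required number of computational graphs by $\Theta(d+\Delta)$, for injectivity and for every order of independence.

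\section{Related Work}

\paragraph{Multiple Computational Graphs}
The closest work is that of Roth and Liebig~\cite{rl25}, which is also presented in Roth's dissertation~\cite{roth26}. Roth et al.~\cite{rbkl} bound the output rank of a multi-relational layer from below by the rank of its matrix of weighted in-degrees. Their bound applies to prescribed edge weights and never exceeds $K$. Theorem~\ref{thm:rank} concerns generic weights, is exact, and can reach $Kd$. Navuluru et al.~\cite{navuluru} study the least number of Kronecker terms of a given linear layer. Yang et al.~\cite{yang} relate injectivity to the rank of a given matrix of aggregation coefficients. We instead ask how many feature-dependent coefficients are needed to handle all inputs.

\paragraph{Injective Multiset Functions}
Xu et al.~\cite{xu} connected injective aggregation to the Weisfeiler--Leman test. For continuous features, lower bounds on the embedding dimension are given in~\cite{wagstaff,corso,joshi,syed}. Dym and Gortler~\cite{dym} and Amir et al.~\cite{amir} obtain upper bounds by counting dimensions. We follow their approach and apply a theorem from~\cite{amir} to the hidden layer. Their messages are non-linear vector-valued functions, whereas an LMGC can only rescale linear messages. The stratification by $q$ handles this restriction. Our use of rationally independent activations follows Bravo et al.~\cite{bravo}. Corollary~\ref{cor:universal} is similar in spirit to the memorization bounds for softmax attention by Mahdavi et al.~\cite{mahdavi}.

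\paragraph{Matroids and Regular Maps}
Lov\'asz~\cite{lovasz} showed that Edmonds' matroid intersection theorem~\cite{edmonds} gives the maximal rank in a space spanned by rank-one matrices. Lemma~\ref{lem:max} applies this idea to LMGCs. A continuous map is called $r$-regular if it sends any $r$ distinct points to linearly independent vectors. Theorem~\ref{thm:lower}(b) adapts an argument for such maps by Boltyanskii et al.~\cite{brs}, and part (d) is a reduction to Chisholm's theorem~\cite{chisholm}. Part (c) uses the Borsuk--Ulam argument behind the Hobby--Rice theorem~\cite{hobby,pinkus}.

\section{Conclusion}

Independence of order $r$ takes exactly $r$ computational graphs for countable features and $\Theta(r(d+\Delta))$ for continuous features. In both cases, a two-layer coefficient network with random parameters suffices. We have not determined the leading constant outside the two regimes of Corollary~\ref{cor:continuous}. Our results assume exact arithmetic and give no bounds on conditioning. The statements on neural LMGCs use an analytic activation and separate parameters for coefficients and messages, so they do not cover the weight-tied LeakyReLU layer evaluated in~\cite{rl25}.

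\appendix

\section{Mathematical Details}\label{app}

We repeatedly use that a real-analytic function on $\R^p$ is either identically zero or non-zero almost everywhere.

\subsection{Proofs for Section~\ref{sec:countable}}

Let $G(S)\in\R^{n\times Kd}$ have the rows $g(s_i)^\top$, so that $F(S)=G(S)W$. We write $y_e$ for the second entry of a pair $e$. Two lemmas prepare the proof of Theorem~\ref{thm:rank}.

\begin{lemma}\label{lem:max}
The maximum of $\rank G(S)$ over all real coefficients $\alpha_k(e)$ is $\rho_K(S)$.
\end{lemma}

\begin{proof}
Let $J=E\times[K]$. For $(e,k)\in J$, let $a_{e,k}\in\R^n$ be column $e$ of $M$, and let $b_{e,k}\in\R^{Kd}$ have $y_e$ in block $k$ and zeros elsewhere. Then
\[
G(S)=\sum_{(e,k)\in J}\alpha_k(e)\,a_{e,k}b_{e,k}^\top .
\]
Fix a subspace $\cU$. The sum of the terms with $y_e\in\cU$ has its rows in $\cU^K$. The sum of the other terms has its columns in the column space of $M_\cU$. Hence $\rank G(S)\le K\dim\cU+\rank M_\cU$.

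For the converse, let $I\subseteq J$ be a largest set for which both $(a_j)_{j\in I}$ and $(b_j)_{j\in I}$ are linearly independent. The matroid intersection theorem~\cite{edmonds} states that
\[
|I|=\min_{T\subseteq J}\Big(\dim\spn\{a_j:j\notin T\}+\dim\spn\{b_j:j\in T\}\Big).
\]
Given $T$, let $E_0$ be the set of $e$ with $(e,k)\in T$ for all $k$, and let $\cU=\spn\{y_e:e\in E_0\}$. The second span contains $\cU^K$. If $y_e\notin\cU$, then $e\notin E_0$, so the first span contains column $e$ of $M$. The two dimensions thus sum to at least $\rank M_\cU+K\dim\cU$, and $|I|\ge\rho_K(S)$.

Set $\alpha_k(e)=1$ for $(e,k)\in I$ and $\alpha_k(e)=0$ otherwise. Then $G(S)$ is the product of a matrix with $|I|$ independent columns and a matrix with $|I|$ independent rows. It has rank $|I|$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $E\subset\R^{2d}$ be finite, and let $P$ be a non-zero polynomial in the entries of $W$ and the variables $\alpha_k(e)$, $k\in[K]$, $e\in E$. Then $P\ne0$ for a.e.\ neural LMGC of any width $h\ge1$.
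\end{lemma}

\begin{proof}
The value of $P$ is analytic in the parameters, so it suffices to find one choice where it is non-zero. Fix $W$ such that $P$ remains a non-zero polynomial in the coefficients. Take $v_k=(\tau_k,0,\dots,0)^\top$. Then $\alpha_k(e)=\tanh(\tau_kz_e)$ with $z_e=\sigma(b^\top e+\beta_1)$, where $b^\top$ is the first row of $B$.

We first choose $(b,\beta_1)$ such that the $z_e$ are linearly independent over $\mathbb Q$. Suppose that $w\in\mathbb Z^E$ satisfies $\sum_ew_ez_e=0$ for all $(b,\beta_1)$. Pick $b_0$ for which the numbers $p_e=b_0^\top e$ are distinct. Setting $b=tb_0$ and differentiating $j$ times at $t=0$ gives
\[
\sigma^{(j)}(\beta_1)\sum_ew_ep_e^j=0\qquad\text{for all }j\ge0\text{ and all }\beta_1 .
\]
No derivative of $\sigma$ vanishes identically, so $w=0$ by the Vandermonde determinant. Each of the countably many $w\ne0$ therefore excludes only a null set of $(b,\beta_1)$. We fix a point outside these sets.

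Next, we show that no non-zero polynomial $Q$ on $\R^E$ vanishes on the whole curve $\tau\mapsto(\tanh(\tau z_e))_{e\in E}$. Substitute $(\xi_e-1)/(\xi_e+1)$ for variable $e$ and clear denominators. The resulting polynomial $\tilde Q(\xi)$ is non-zero, because $Q$ does not vanish on all of $(-1,1)^E$. The curve corresponds to $\xi_e=\exp(2\tau z_e)$. By rational independence, distinct monomials of $\tilde Q$ become exponential functions of $\tau$ with distinct rates. These are linearly independent, which proves the claim.

Finally, view $P$ as a polynomial in the variables with $k\ge2$. Its coefficients are polynomials in $(\alpha_1(e))_{e\in E}$, and one of them is non-zero. By the claim, some $\tau_1$ gives it a non-zero value. Choosing $\tau_2,\dots,\tau_K$ in the same way yields $P\ne0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:rank}}
\begin{proof}
The inequality follows from $F(S)=G(S)W$ and Lemma~\ref{lem:max}. By the same lemma, some coefficients give $\rank G(S)=\rho_K(S)$. A matrix $W$ that selects independent columns then gives $\rank F(S)=\min\{c,\rho_K(S)\}$. So some minor of $F(S)$ of this order is a non-zero polynomial in $W$ and finitely many coefficients.

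For $s\ne s'$, the first entry of $f(s)-f(s')$ is
\[
\sum_{k,e}\big(m_s(e)-m_{s'}(e)\big)\,\alpha_k(e)\,y_e^\top W^{(k)}_{:,1}.
\]
This polynomial is also non-zero, since $m_s\ne m_{s'}$ and all $y_e\ne0$.

Each of these polynomials has a non-zero value for a.e.\ LMGC and, by Lemma~\ref{lem:dense}, for a.e.\ neural LMGC. There are countably many families and pairs, so this holds for all of them simultaneously.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:threshold}}
\begin{proof}
Let $S$ consist of $r$ neighborhoods, and let $K,c\ge r$. In \eqref{eq:rho}, the zero subspace gives $\rank M$, and every other subspace gives at least $K\ge\rank M$. By Theorem~\ref{thm:rank}, $\rank F(S)=\rank M$. The left kernel of $M$ is contained in that of $F(S)$, so the two kernels agree. This is $r$-independence.

Conversely, take distinct centers $x_1,\dots,x_r$ and any $y\in\cX$. The neighborhoods $(x_i,\ms y)$ have independent count functions. Choosing $\cU=\spn\{y\}$ shows that their representations have rank at most $\min\{K,c\}$.
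\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:universal}}
\begin{proof}
Let $S$ be the family of all $n$ neighborhoods of the graph, and let $K\ge n/d$. Due to the self-loops, the span in \eqref{eq:hall} has dimension at least $\min\{|T|,d\}\ge|T|/K$. Hence $\rho_K(S)=n$. By Lemma~\ref{lem:max}, some $n\times n$ minor of $G(S)$ is a non-zero polynomial. It is non-zero for a.e.\ choice of free coefficients, and for a.e.\ choice of neural coefficients by Lemma~\ref{lem:dense}. Then $G(S)W=Y$ is solvable for every $Y$. If $K<n/d$, every output has rank at most $Kd<n$.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:depth}}
\begin{proof}
We first choose the parameters layer by layer, such that each layer satisfies the conclusion of Theorem~\ref{thm:rank} on the set of all outputs of the previous layer. This set is countable. It does not contain zero, since a single neighborhood has $\rho_K=1$. By injectivity and induction, the representation of a node after $\ell$ layers determines its color after $\ell$ rounds, and thus all its earlier colors.

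Fix $r$ nodes as in the statement. Their representations after $\ell\ge t$ layers are pairwise distinct. We claim that any $K^{\ell-t}$ or fewer of them are linearly independent. For $\ell=t$, this says that they are non-zero. Assume the claim for $\ell$, and take a set $R$ of at most $K^{\ell+1-t}$ of the nodes. For $T\subseteq R$, the self-loops show that the representations of the neighbors of $T$ span a space of dimension at least
\[
\min\{|T|,K^{\ell-t}\}\ge|T|/K .
\]
As $|R|\le c$, condition \eqref{eq:hall} and Theorem~\ref{thm:rank} give the claim for $\ell+1$.

The Gram determinant of the $r$ outputs is analytic in the parameters of all layers, and we have shown that it is not identically zero. There are countably many choices of graph, features, and nodes, so almost every parameter choice works for all of them.
\end{proof}

\subsection{Proofs for Section~\ref{sec:continuous}}

We use the following standard dimension count.

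\begin{lemma}\label{lem:dimension}
Let $Z$ be a smooth submanifold of a Euclidean space, and let $H\colon Z\times\R^p\to\R^m$ be smooth. Suppose that the Jacobian of $H(z,\theta)$ with respect to $\theta$ has rank greater than $\dim Z$ everywhere. Then, for a.e.\ $\theta$, the map $H(\cdot,\theta)$ has no zero.
\end{lemma}

\begin{proof}
Near any zero of $H$, some $\dim Z+1$ components have independent differentials. Locally, the zeros of $H$ thus lie in a submanifold of dimension $p-1$, whose projection to $\R^p$ is a null set. Countably many such neighborhoods cover all zeros.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We choose $(B,\beta)$, then $V=(v_1,\dots,v_K)$, and then $W$.

\emph{Step 1: the hidden layer.}
Amir et al.~\cite[Theorem 3.3]{amir} prove the following for analytic non-polynomial $\sigma$. If $h\ge2p(D+1)+1$, then for a.e.\ $B\in\R^{h\times D}$ and $\beta\in\R^h$, the map $\mu\mapsto\int\sigma(Be+\beta)\,d\mu(e)$ is injective on signed measures on $\R^D$ supported on at most $p$ points. We apply this with $D=2d$ and $p=\lceil r\Delta/2\rceil$ and fix such $(B,\beta)$. A non-trivial linear relation among the values of $\Phi$ at $2p$ or fewer distinct points would split into two different such measures with the same integral. Hence $\Phi$ maps any $r\Delta$ or fewer distinct points to linearly independent vectors.

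\emph{Step 2: the computational graphs.}
We show that, for a.e.\ $V$, all $s_i=(x_i,\cN_i)\in\cS_{d,\Delta}$ and $\lambda\in\R^r$ satisfy
\begin{equation}\label{eq:step2}
\sum_i\lambda_im_{s_i}\ne0\quad\Longrightarrow\quad\sum_i\lambda_ig(s_i)\ne0 .
\end{equation}
After reordering and scaling, we may assume $\lambda_1=1$. Let $e_1,\dots,e_N$ be the distinct points at which $\sum_i\lambda_im_{s_i}$ is non-zero, so that $1\le N\le r\Delta$. Write $e_j=(x_{\pi(j)},y_j)$ with a map $\pi\colon[N]\to[r]$, and set $C_{ij}=m_{s_i}(e_j)$ and $w_j=\sum_i\lambda_iC_{ij}$. Let $Y\in\R^{N\times d}$ have the rows $y_j^\top$. Its rank $q$ is at least one. Block $k$ of $\sum_i\lambda_ig(s_i)$ equals
\begin{equation}\label{eq:H}
H_k=\sum_{j=1}^Nw_j\tanh\big(v_k^\top\Phi(e_j)\big)\,y_j .
\end{equation}

There are finitely many patterns $(N,q,\pi,C)$, so we may fix one. Let $Z$ be the set of all $(\lambda,x_1,\dots,x_r,Y)$ such that $\lambda_1=1$, $\rank Y=q$, the points $e_j=(x_{\pi(j)},y_j)$ are distinct, and all $w_j$ are non-zero. The $N\times d$ matrices of rank $q$ form a manifold of dimension $q(N+d-q)$, and the last two conditions are open. So $Z$ is empty or a manifold with
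\[
\dim Z=r(d+1)-1+q(N+d-q).
\]
Equation \eqref{eq:H} defines a smooth map $H=(H_1,\dots,H_K)$ on $Z\times\R^{Kh}$. Its Jacobian with respect to $V$ is block diagonal with the blocks $Y^\top D_kR$. Here, $D_k$ is diagonal with the non-zero entries $w_j\tanh'(v_k^\top\Phi(e_j))$, and $R\in\R^{N\times h}$ has the rows $\Phi(e_j)^\top$. By Step 1, $R$ has rank $N$, so every block has rank $q$. The total rank is
\[
Kq\ \ge\ r(d+1)+q(r\Delta+d-1)\ >\ \dim Z .
\]
Lemma~\ref{lem:dimension} now gives \eqref{eq:step2} for a.e.\ $V$. We fix such a $V$.

\emph{Step 3: the feature transformations.}
Fix the sizes of $\cN_1,\dots,\cN_r$, for which there are finitely many choices, and list the elements of each multiset in any order. Let $Z'$ be the set of all $\lambda$ with $\lambda_1=1$, centers, and neighbor lists for which $a=\sum_i\lambda_ig(s_i)$ is non-zero. It is open in a Euclidean space of dimension at most $r-1+rd(\Delta+1)<c$. On $Z'$, the Jacobian of $W^\top a$ with respect to $W$ has rank $c$. By Lemma~\ref{lem:dimension}, for a.e.\ $W$, we have $\sum_i\lambda_if(s_i)=W^\top a\ne0$ on all of $Z'$. Together with \eqref{eq:step2}, this proves $r$-independence.

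\emph{Step 4: the joint null set.}
For fixed sizes, consider the tuples of parameters, non-zero features, and $\lambda$ with $\sum_i\lambda_if(s_i)=0$ and $\sum_i\lambda_im_{s_i}\ne0$. The first condition is closed. The second is open, as it says that $\sum_i\lambda_i\sum_{y\in\cN_i}\psi(x_i,y)\ne0$ for some continuous function $\psi$. These tuples thus form a countable union of compact sets, and so does their projection to the parameters. The set of parameters that are not $r$-independent is therefore measurable. By Steps 1--3 and Fubini's theorem, it is a null set.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $u\ne0$. For a neighborhood $s=(x,\ms{t_1u,\dots,t_\ell u})$ with all $t_j>0$, we have
\[
g_k(s)=\gamma_k(s)\,u,\qquad\gamma_k(s)=\sum_{j=1}^\ell t_j\,\alpha_k(x,t_ju).
\]
On these neighborhoods, $f$ is a fixed linear image of $\gamma=(\gamma_1,\dots,\gamma_K)\in\R^K$. So $\gamma$ inherits injectivity and $r$-independence from $f$. Let $\Omega=\prod_{j=1}^\Delta(j,j+1)$, and write $s(x,t)=(x,\ms{t_1u,\dots,t_\Delta u})$ for $t\in\Omega$. Distinct $(x,t)$ give distinct neighborhoods. All balls below are open balls in $\R^d\setminus\{0\}$.

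(a) For a ball $O$, the map $(x,t)\mapsto\gamma(s(x,t))$ is a continuous injection of $O\times\Omega$ into $\R^K$. Invariance of domain gives $K\ge d+\Delta$. For a fixed center $x$, it gives $K\ge\Delta$. If $K<d$, the Borsuk--Ulam theorem provides a unit vector $y$ with $\alpha_k(x,y)=\alpha_k(x,-y)$ for all $k$. Then $(x,\ms{u,y,-y})$ and $(x,\ms u)$ have the same representation, which contradicts injectivity for $\Delta\ge3$.

(b) Let $p=\lfloor r/2\rfloor$, and take disjoint balls $O_1,\dots,O_p$. For $\lambda_i>0$, $x_i\in O_i$, and $t^{(i)}\in\Omega$, the function $\sum_{i=1}^p\lambda_im_{s(x_i,t^{(i)})}$ determines all of these variables. The difference of two such sums involves at most $2p\le r$ neighborhoods. By $r$-independence, the continuous map
\[
(\lambda_i,x_i,t^{(i)})_{i\in[p]}\mapsto\sum_{i=1}^p\lambda_i\,\gamma\big(s(x_i,t^{(i)})\big)
\]
is injective. Invariance of domain gives $K\ge p(d+\Delta+1)$. For the bound on $c$, we use $f$ in place of $\gamma$ and let the $\Delta$ neighbors of each center range over $\Delta$ disjoint balls. The domain then has dimension $p(d\Delta+d+1)$.

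(c) Let $p=\lfloor r/2\rfloor-1$. Since $2p\ge r-3$, it suffices to refute $K\le2p\Delta$. Fix a center $x$, and let $\varphi(t)=\gamma(x,\ms{tu})$ for $t\in[1,2]$. For a unit vector $z\in\R^{K+1}$, set $\tau_0=1$ and $\tau_j=\tau_{j-1}+z_j^2$. The map
\[
z\mapsto\sum_{j=1}^{K+1}\sign(z_j)\big(\varphi(\tau_j)-\varphi(\tau_{j-1})\big)\in\R^K
\]
is odd. It is continuous because the $j$-th difference tends to zero with $z_j$. By the Borsuk--Ulam theorem, it has a zero. At this zero, we discard the intervals $[\tau_{j-1},\tau_j]$ of length zero and merge adjacent intervals of equal sign. This leaves points $1=t_0<t_1<\dots<t_{N+1}=2$ with $N\le K$ and
\begin{equation}\label{eq:alternating}
\varphi(t_0)+2\sum_{j=1}^N(-1)^j\varphi(t_j)+(-1)^{N+1}\varphi(t_{N+1})=0 .
\end{equation}
If $K\le2p\Delta$, then $[N]$ contains at most $p\Delta$ odd and at most $p\Delta$ even indices. For each parity, we partition the corresponding features $t_ju$ into at most $p$ non-empty sets of size at most $\Delta$. We add the singletons $\ms{t_0u}$ and $\ms{t_{N+1}u}$ and give all sets the center $x$. This yields at most $2p+2\le r$ neighborhoods. Their count functions have disjoint supports and are thus linearly independent. As $\gamma$ is additive over the neighbors, \eqref{eq:alternating} is a non-trivial linear relation among their images. This contradicts $r$-independence.

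(d) Chisholm~\cite{chisholm} proved that, for $d$ a power of two, there is no continuous map from $\R^d$ to $\R^{d(r-\nu(r))+\nu(r)-1}$ that sends any $r$ distinct points to linearly independent vectors. Neighborhoods with distinct centers have independent count functions. So $x\mapsto\gamma(x,\ms u)\in\R^K$ has this property on a ball, which is homeomorphic to $\R^d$. The bound follows.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:continuous}}
\begin{proof}
Theorem~\ref{thm:lower}(b) and $\lfloor r/2\rfloor\ge r/3$ give the lower bound. Theorem~\ref{thm:upper} gives
\[
\frac{K^*}{r(d+\Delta)}\le1+\frac1{d+\Delta}+\frac1r\le2,
\]
and the middle expression tends to one in both regimes. The matching lower bounds are Theorem~\ref{thm:lower}(c) for $\Delta/d\to\infty$, and Theorem~\ref{thm:lower}(d) with $\nu(r)\le1+\log_2r$ for $d/\Delta\to\infty$. The bounds for injectivity are Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:upper} with $r=2$.
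\end{proof}

\end{document}
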